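# The Differential-Privacy Cost of Blocks, Forks and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ledger of past noisy responses saves differential-privacy cost, because later queries can reuse what has been paid for. The usual analyses assume that every request sees all earlier ones. On a distributed ledger this fails, since requests are served concurrently, records arrive late and forks are abandoned. We determine the optimal worst-case privacy cost of linear queries, up to logarithmic factors, for every pattern of visibility and every assignment of accuracy requirements. With error $\alpha$ and a universe of size $N$, the number of responses that must be paid for is the size of the largest union of $(\ln N)/\alpha^2$ sets of mutually concurrent requests. One algorithm attains this cost on all patterns without consensus. The matching lower bound allows shared secret randomness and unlimited computation. It follows that, for linear queries, $b$ replicas that synchronize after every round do no better than $b$ replicas that never communicate. For arbitrary queries of bounded sensitivity, synchronization does help. On $n$ records, the optimal error is $\tilde\Theta(b^{1/4}/\sqrt n)$ with a common ledger and $\tilde\Theta(\sqrt{b/n})$ without one.

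## I. Introduction

Every response computed from a sensitive dataset consumes part of its differential-privacy (DP) budget. Zhao *et al.* [1] proposed recording the responses on a blockchain, so that the spending can be audited and a repeated query can reuse old noise. Reuse is also possible across different queries. The median mechanism [2] and private multiplicative weights [3] predict each answer from the recorded ones and pay only when the prediction fails. In this way they answer exponentially many queries on $n$ records, whereas independent noise supports about $n^2$.

These savings are proved for requests that form a single sequence. A distributed ledger provides less. Replicas answer the requests of one block without seeing each other, and a response given on an abandoned fork stays public after the chain has forgotten it. Dwork, Naor and Vadhan [4] showed that with no coordination at all, about $n^2$ queries is the limit. Real systems lie between these extremes, where, to our knowledge, the optimal cost was not known.

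This paper asks how much privacy cost can be saved on a given network, and whether a common ledger is needed to save it. We describe an execution by the partial order that records which request has seen which, and we read the cost off this order.

**Contributions.** The main results are as follows.

- First, we define a combinatorial quantity $W(P)$ for every schedule $P$ and prove that the optimal privacy parameter for linear queries is $\tilde\Theta(\sqrt{W(P)}/n)$ (Theorems 1 and 2). Each request may have its own accuracy requirement. The algorithm does not know the schedule, while the lower bound holds for mechanisms designed for it.
- Second, we obtain the cost of blocks, delays and forks (Corollary 1). For linear queries, a block ledger is no better than isolated replicas, and every abandoned fork must be paid for.
- Third, for arbitrary real-valued queries of bounded sensitivity, we prove that a block ledger supports quadratically more replicas than isolation does (Theorems 3 and 4).

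**Organization.** Section II gives preliminaries. Section III describes the system and determines the cost of linear queries. Section IV treats arbitrary queries. Section V reviews related work, Section VI discusses limitations, and Section VII concludes. The main proofs are in the Appendix.

**Notation.** The letters $c$, $\alpha_0$ and $n_0$ denote positive absolute constants, and $\tilde\Theta$ hides polylogarithmic factors. $\mathrm{Lap}(\lambda)$ is fresh Laplace noise, so that $\mathbb P[|\mathrm{Lap}(\lambda)|\ge x]=e^{-x/\lambda}$. We set $\mathrm{sign}(0)=1$.

## II. Preliminaries

### A. Differential Privacy

A dataset is a tuple $D=(z_1,\dots,z_n)\in X^n$, where $|X|=N$ and $n,N\ge2$. Two datasets are neighbors if they differ in one record.

**Definition 1** (see [5]). A mechanism $Y$ is $(\epsilon,\delta)$-DP if $\mathbb P[Y(D)\in\mathcal Y]\le e^\epsilon\,\mathbb P[Y(D')\in\mathcal Y]+\delta$ for all neighbors $D,D'$ and all events $\mathcal Y$. It is $\epsilon$-DP if this holds with $\delta=0$.

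A *query* is a function $Q:X^n\to\mathbb R$ that changes by at most $2/n$ between neighbors. Releasing $Q(D)+\mathrm{Lap}(\lambda)$ is $2/(n\lambda)$-DP [5]. A query is *linear* if $Q(D)=\frac1n\sum_iQ(z_i)$ for a function $Q:X\to[-1,1]$. In that case $Q(\mu)$ denotes the mean of $Q$ under a distribution $\mu$ on $X$.

### B. Ledgers and Schedules

**Definition 2.** A *schedule* $P$ is a finite set of requests with a strict partial order $\prec$ and a tolerance $\alpha_t\in(0,1/10]$ for each request $t$.

The relation $s\prec t$ means that information about $s$ can reach the replica serving $t$ before it responds. This is Lamport's happened-before order [6]. A *chain* is a set of pairwise comparable requests, and an *antichain* is a set of pairwise incomparable ones.

Two schedules on $b$ replicas and $m$ rounds recur below. In the **block ledger**, a request sees all requests of earlier rounds. With **isolated replicas**, it sees only the earlier requests of its own replica.

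**Definition 3.** A set $S$ of requests is *$h$-shallow* if $\sum_{t\in C}\alpha_t^2\le h$ for every chain $C\subseteq S$. Let

$$W_h(P)=\max_{S\ h\text{-shallow}}\ \sum_{t\in S}\alpha_t^{-2},\qquad W(P)=W_{\ln N}(P).$$

With independent Gaussian noise, $\epsilon^2$ is proportional to $n^{-2}\sum_t\alpha_t^{-2}$, summed over all requests [1]. We will show that optimal reuse restricts this sum to the heaviest shallow set.

**Lemma 1.** If $h'\ge h\ge1/50$, then $W_{h'}(P)\le\lceil2h'/h\rceil\,W_h(P)$.

*Proof.* See Appendix A.

## III. System Description

### A. System Architecture

Every replica holds $D$ and a common secret random string $R$ of unlimited length. Request $t$ carries a query $Q_t$. In a *mechanism for $P$*, the response $a_t$ is a measurable function of

$$D,\qquad R,\qquad (Q_s)_{s\preceq t}.$$

This covers local coins, arbitrary preprocessing of the data, correlated noise, and messages of any size along $\prec$. Privacy refers to the joint distribution of all responses. The mechanism is *accurate* if $\mathbb P[|a_t-Q_t(D)|\le\alpha_t]\ge9/10$ for every dataset, every fixed choice of queries and every $t$.

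### B. Adversary Model

The replicas are honest, and the analysts pool all responses. Our lower bounds use only queries fixed in advance. Our upper bounds allow the analysts to read the ledger and to choose each query after seeing all responses issued so far. In Theorem 1 they may also choose the tolerances and the schedule adaptively.

### C. Algorithm 1: Reuse without Consensus

The ledger is an unordered set of records, and two views are merged by taking their union. Let $k$ bound the number of requests, and put $\Lambda=\ln(2k/\delta)$.

> **Algorithm 1.** Answering a linear query $Q_t$ with tolerance $\alpha_t$.
>
> 1. Let $K_t$ be the set of distributions $\mu$ on $X$ with $|Q_s(\mu)-y_s|\le\alpha_s/4$ for every record $(Q_s,\alpha_s,y_s)$ with $s\prec t$.
> 2. Let $\mu_t$ maximize entropy over $K_t$. If $K_t$ is empty, let $\mu_t$ be uniform.
> 3. Draw $y_t=Q_t(D)+\mathrm{Lap}(\alpha_t/(4\Lambda))$.
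> 4. **Free case.** If $|y_t-Q_t(\mu_t)|\le3\alpha_t/4$, return $Q_t(\mu_t)$ and discard $y_t$.
> 5. **Paid case.** Otherwise return $y_t$ and record $(Q_t,\alpha_t,y_t)$.

The prediction $\mu_t$ does not depend on the order in which records arrive. Extra records can only lower its entropy, and a paid request lowers it by $\Omega(\alpha_t^2)$ for all successors. Hence the paid requests form a shallow set.

### D. Analyzing the Total Privacy Cost

The next lemma justifies charging only the paid requests. It is a form of the target-charging technique of Cohen and Lyu [7] with unequal privacy parameters (see also [8]).

**Lemma 2.** Let $0<\delta\le1/2$. Consider an interaction with a bounded number of steps. Given the earlier outputs, step $j$ runs an $\epsilon_j$-DP algorithm, where $\epsilon_j\le\sqrt V$ is determined by those outputs. Call the step *paid* unless its output is a special symbol $\bot$. Suppose that, on every dataset, $\sum_{j\text{ paid}}\epsilon_j^2\le V$ with probability at least $1-\delta/2$. Then the interaction is $(\epsilon,\delta)$-DP for $\epsilon=12\sqrt V\ln(2/\delta)$, provided $\epsilon\le1$.

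*Proof.* See Appendix B.

**Theorem 1 (Cost of Algorithm 1).** Let $0<\delta\le1/2$. Suppose that every schedule $P$ the analysts can produce has at most $k$ requests and satisfies $W(P)\le W$. With probability at least $1-\delta$, Algorithm 1 meets all tolerances. It is $(\epsilon,\delta)$-DP for

$$\epsilon=384\,\ln\frac{2k}{\delta}\,\ln\frac2\delta\cdot\frac{\sqrt W}{n},$$

provided $\epsilon\le1$.

*Proof.* See Appendix C.

**Theorem 2 (Optimality on every schedule).** Let $n\ge n_0$, $N\ge n^3$, $\epsilon\le1$ and $\delta\le c/n$. For every schedule $P$, every accurate $(\epsilon,\delta)$-DP mechanism for linear queries on $P$ satisfies

$$\epsilon\ge c\,\frac{\sqrt{W(P)}}{n}.$$

*Proof.* See Appendix D.

The proof is a fingerprinting attack. Its obstacle is that a request may have very many predecessors. If each of them were independently biased on the dataset, a replica could identify the targeted records from the queries alone and then answer for free. We instead give every element of $X$ one Brownian path, with a drift on the targeted records. Concurrent queries may read the same segment of the path, while successive queries read successive segments. All queries together then reveal only $O(\ln N)$ nats about each record, yet each one carries an independent fingerprint.

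**Remark 1.** Some lower bound on $N$ is necessary. A noisy histogram answers any fixed linear query with error $O(\sqrt N/(\epsilon n))$ without any coordination.

### E. The Cost of Common Ledger Designs

Suppose all tolerances equal $\alpha$, and put $L=\lfloor(\ln N)/\alpha^2\rfloor$. A set has no chain longer than $L$ exactly when it is a union of $L$ antichains. Let $A_L(P)$ be the largest size of such a set, a parameter studied by Greene and Kleitman [9]. Then $W(P)=A_L(P)/\alpha^2$.

**Corollary 1.** In the parameter range of Theorems 1 and 2, the optimal privacy parameter is $\tilde\Theta\big(\sqrt{A_L(P)}/(\alpha n)\big)$.

This is the cost of $A_L(P)$ independent noisy responses. Table I gives examples. Each upper estimate follows by splitting the schedule into chains, and each lower estimate by choosing the evident antichains.

**Table I.** Number of responses that must be paid for.

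| Schedule with $k$ requests | $A_L(P)$ |
|---|---|
| One serial server | $\min(k,L)$ |
| No request sees another | $k$ |
| Block ledger, $k=bm$ | $b\min(m,L)$ |
| Isolated replicas, $k=bm$ | $b\min(m,L)$ |
| Delay $b$, meaning $s\prec t$ iff $t-s\ge b$ | $\min(k,bL)$ |
| Main chain of length at least $L$, with $f$ abandoned forks of length $d$ | $\Theta(L+f\min(d,L))$ |

The third and fourth rows agree, so synchronizing after every round saves at most logarithmic factors in the worst case. By the last row, a chain that abandons a constant fraction of its answered requests in short forks loses essentially all savings. Merging the records of those forks within a bounded delay restores them.

## IV. Arbitrary Queries of Bounded Sensitivity

The system of [1] is not restricted to linear queries. For arbitrary queries, the median mechanism keeps a set $\mathcal C$ of candidate datasets and halves it at each paid request. On a block ledger this may take $n\log_2N$ rounds with $b$ paid requests in each, which gives error about $\sqrt{b/n}$.

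Algorithm 2 does better by querying the dataset between blocks, until every possible query is sharply concentrated on $\mathcal C$. A block with a paid request then shrinks $\mathcal C$ by a factor $e^{\sqrt b}$. All replicas have the same view and draw the same noise from $R$, so this preparation is paid for only once.

All tolerances equal $\alpha$. Put

$$\Gamma=n\ln N,\qquad \Lambda=\ln\frac{4k\Gamma}{\delta},\qquad J=\lceil\log_2(2\sqrt b)\rceil,\qquad \eta=\frac{\alpha}{2J}.$$

Let $\pi(\cdot)$ denote the fraction of the current set $\mathcal C$ that has a given property.

> **Algorithm 2.** Start with $\mathcal C=X^n$, and process each block as follows.
>
> 1. **Prepare.** While some query $f$ has $\pi(f\le0)\ge1/2$ and $\pi(f>\alpha/2)>e^{-\sqrt b}$:
>    - By a fixed rule depending only on $\mathcal C$, choose such an $f$ and a level $\tau\in\{0,\eta,\dots,(J-1)\eta\}$ with $\pi(f>\tau+\eta)\ge\pi(f>\tau)^2$. Put $\ell=-\ln\pi(f>\tau)$.
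>    - Test whether $f(D)+\mathrm{Lap}\big(\eta/(4\ell+2\Lambda)\big)>\tau+\eta/2$. If so, the test is *paid*, and $\mathcal C$ is restricted to $\{f>\tau\}$. Otherwise $\mathcal C$ is restricted to $\{f\le\tau+\eta\}$.
> 2. **Answer.** Each replica computes a median $M_t$ of its query over $\mathcal C$. It runs Lines 3–5 of Algorithm 1 with $M_t$ in place of $Q_t(\mu_t)$.
> 3. **Commit.** If a request of the block was paid, let $t$ be the first one. Restrict $\mathcal C$ to $\{\mathrm{sign}(y_t-M_t)\,(Q_t-M_t)>\alpha/2\}$, unless this would empty it.

**Theorem 3 (Cost of Algorithm 2).** Let $0<\delta\le1/2$. On a block ledger, Algorithm 2 meets all tolerances with probability at least $1-\delta$. It is $(\epsilon,\delta)$-DP for

$$\epsilon=O\Big(J\Lambda\ln\frac2\delta\Big)\cdot\frac{b^{1/4}\sqrt{\ln N}}{\alpha\sqrt n},$$

provided $\epsilon\le1$. If $b$ isolated replicas each run it with block size one, the same holds with $\sqrt b$ in place of $Jb^{1/4}$.

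*Proof.* See Appendix E.

**Theorem 4 (Isolation is costly).** Let $n\ge n_0$, $N\ge n^3$, $\epsilon\le1$, $\delta\le c/n$ and $n^{-1/2}\le\alpha\le\alpha_0$. Consider $b$ isolated replicas with $m$ requests each. Every accurate $(\epsilon,\delta)$-DP mechanism for arbitrary queries satisfies

$$\epsilon\ge c\,\frac{\sqrt{b\,\min(m,\ n/\ln n)}}{\alpha n}.$$

*Proof.* See Appendix F.

**Corollary 2.** Let $\epsilon=1$, $N\ge n^3$, $\delta\le c/n$ and $m\ge n$, with $N$, $1/\delta$ and $k$ polynomial in $n$. The optimal error is given by Table II, whenever the entry is at most $1/\mathrm{polylog}(n)$.

**Table II.** Optimal error with $b$ replicas.

| | Block ledger | Isolated replicas |
|---|---|---|
| Linear queries | $\tilde\Theta(b^{1/4}/\sqrt n)$ | $\tilde\Theta(b^{1/4}/\sqrt n)$ |
| Arbitrary queries | $\tilde\Theta(b^{1/4}/\sqrt n)$ | $\tilde\Theta(b^{1/2}/\sqrt n)$ |

*Proof.* The first row follows from Corollary 1, since $b\min(n,\alpha^{-2})\le A_L\le bL$. Its lower bounds also hold for arbitrary queries, and Theorem 3 gives the upper bounds of the second row. For the last lower bound, apply Theorem 4 with tolerance $\max(\alpha,n^{-1/2})$, which is $O(\alpha)$ by Theorem 2. ∎

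**Remark 2.** Theorem 4 is informative even for one server. It shows that the error $\tilde O(1/(\epsilon\sqrt n))$ known for arbitrary queries [10] is optimal, whereas linear queries admit error $\tilde O(1/\sqrt{\epsilon n})$.

## V. Related Work

### A. Comparison with Dwork, Naor and Vadhan [4]

The closest study is [4], which separates stateless from stateful mechanisms. In our terms, it treats the schedule that is one antichain. The opposite case of one chain is covered by [3] and the lower bounds in [11], [12]. Theorems 1 and 2 cover all partial orders and unequal tolerances, and Section IV adds a separation between two stateful designs. We borrow from [4] the observation that one response cannot correlate with many coordinates of a random query.

### B. Other Related Work

**Reusing responses.** Lossless reuse for a repeated query is studied in [1], [13], [14]. Caching systems [15], [16] and online factorization mechanisms [17], [18] share cost across different queries. They analyze requests that are processed in sequence.

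**Concurrency and delay.** Concurrent composition theorems, such as [19], bound the cost of interleaving given mechanisms. They do not identify the best mechanism. Hsu, Roth and Ullman [20] batch the updates of multiplicative weights to protect analysts. In non-private prediction with delay, running independent copies of a learner is minimax optimal [21], which parallels the first row of Table II.

**Lower-bound techniques.** Our attacks use the fingerprinting and score method [11], [12], [22], [23]. Hiding targeted records from a mechanism with a limited view also appears in work on streaming space [24] and retroactivity [25]. The labels in Appendix F are a form of random Fourier features [26].

**Algorithmic techniques.** The entropy argument for Algorithm 1 comes from totally corrective boosting [27]. Algorithm 2 builds on the median mechanism [2]. Its preparation step is a private counterpart of decomposing a measure into concentrated pieces, as in the work of Austin [28].

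## VI. Discussion and Future Work

**Scope.** Our bounds are worst-case over queries. Structured workloads, such as the repeated queries of [1], can cost much less. We do not address auditing, which is a separate reason to keep a ledger.

**Enforcing the budget.** Theorem 1 needs a bound on $W(P)$. With $b$ replicas that never lose their own records and a common tolerance, $W(P)\le b(\ln N)/\alpha^4$ holds whatever the network does.

**Computation.** Algorithm 1 solves a convex program in $N$ variables. Algorithm 2 is not efficient and establishes only what is possible in principle.

**Open cases.** Logarithmic gaps remain. For arbitrary queries, we determine the error of the block ledger only for constant $\epsilon$, and we have no formula for general schedules. Table II shows that $W(P)$ alone cannot provide one.

## VII. Conclusion

The privacy cost of linear queries on a distributed ledger is set by the heaviest shallow set of requests, and merging records without ordering them attains it. For arbitrary queries, a common view between blocks has additional value. At a given error, it squares the number of replicas that can be supported, up to logarithmic factors.

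## References

[1] Y. Zhao, J. Zhao, J. Kang, Z. Zhang, D. Niyato, S. Shi, K.-Y. Lam, "A blockchain-based approach for saving and tracking differential-privacy cost," *IEEE Internet of Things J.*, 2021.

[2] A. Roth, T. Roughgarden, "Interactive privacy via the median mechanism," STOC, 2010.

[3] M. Hardt, G. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," FOCS, 2010.

[4] C. Dwork, M. Naor, S. Vadhan, "The privacy of the analyst and the power of the state," FOCS, 2012.

[5] C. Dwork, A. Roth, *The Algorithmic Foundations of Differential Privacy*, 2014.

[6] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Commun. ACM*, 1978.

[7] E. Cohen, X. Lyu, "The target-charging technique for privacy accounting across interactive computations," arXiv:2302.11044.

[8] "Adaptive target-charging with privacy filters and individual accounting," arXiv:2612.17559.

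[9] C. Greene, D. Kleitman, "The structure of Sperner $k$-families," *J. Combin. Theory A*, 1976.

[10] C. Dwork, G. Rothblum, S. Vadhan, "Boosting and differential privacy," FOCS, 2010.

[11] M. Bun, J. Ullman, S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[12] X. Lyu, K. Talwar, "Fingerprinting codes meet geometry," STOC, 2025.

[13] F. Koufogiannis, S. Han, G. Pappas, "Gradual release of sensitive data under differential privacy," arXiv:1504.00429.

[14] J. Andersson, L. Retschmeier, B. Nelson, R. Pagh, "Private lossless multiple release," arXiv:2505.22449.

[15] M. Mazmudar *et al.*, "Cache me if you can," arXiv:2211.15732.

[16] K. Kostopoulou *et al.*, "Turbo: Effective caching in differentially-private databases," arXiv:2306.16163.

[17] A. Nikolov, H. Tang, J. Ullman, "Online matrix factorization, online private query release, and online discrepancy minimization," arXiv:2605.08358.

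[18] A. Nikolov, H. Tang, "Private online release of adaptive linear queries," arXiv:2611.05602.

[19] M. Henzinger, R. Safavi, S. Vadhan, "Concurrent composition for differentially private continual mechanisms," arXiv:2411.03299.

[20] J. Hsu, A. Roth, J. Ullman, "Differential privacy for the analyst via private equilibrium computation," STOC, 2013.

[21] M. Weinberger, E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, 2002.

[22] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[23] T. Cai, Y. Wang, L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," 2023.

[24] A. Epasto, X. Lyu, P. Manurangsi, "Keeping a secret requires a good memory," arXiv:2602.12209.

[25] E. Cohen *et al.*, "Continual differential privacy versus retroactivity," arXiv:2611.39725.

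[26] A. Rahimi, B. Recht, "Random features for large-scale kernel machines," NIPS, 2007.

[27] M. Warmuth, J. Liao, G. Rätsch, "Totally corrective boosting algorithms that maximize the margin," ICML, 2006.

[28] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, 2018.

## Appendix

### A. Proof of Lemma 1

For a set $S$ and $t\in S$, define the *height* $h_t$ as the largest value of $\sum_{s\in C}\alpha_s^2$ over chains $C\subseteq S$ that end at $t$. Then

$$h_s\le h_t-\alpha_t^2\qquad\text{for all } s\prec t \text{ in } S.\tag{1}$$

Let $S$ be $h'$-shallow. Split it by height into $\lceil2h'/h\rceil$ bands of width $h/2$. By (1), a chain inside one band has $\sum\alpha_t^2\le h/2+1/100\le h$. Each band is therefore $h$-shallow, and the claim follows. ∎

### B. Proof of Lemma 2

Fix neighbors $D,D'$ and put $\lambda=1/(10\sqrt V)$. Then $\lambda\ge1$ and $\lambda\epsilon_j\le1/10$. Condition on the outputs before step $j$, and take expectations under $D$. Let $p$ be the probability that the step is paid. Let $1+U$ be the likelihood ratio of its output under $D'$ relative to $D$, so that its privacy loss is $\ell_j=-\ln(1+U)$.

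We have $\mathbb EU=0$ and $|U|\le2\epsilon_j$. The value $U_\bot$ at $\bot$ satisfies $(1-p)|U_\bot|=|\mathbb E[U;\text{paid}]|\le2\epsilon_jp$. Hence $\mathbb EU^2\le8\epsilon_j^2p$.

For $1+u\ge e^{-\epsilon_j}$, the second derivative of $(1+u)^{-\lambda}$ is at most $2\lambda^2e^{0.3}\le3\lambda^2$. Taylor's theorem gives

$$\mathbb Ee^{\lambda\ell_j}\le1+12\lambda^2\epsilon_j^2p.$$

Put $x=20\lambda^2\epsilon_j^2\le0.2$. Multiplying the integrand by $e^{-x}$ on paid outputs lowers this expectation by at least $pe^{-0.1}(1-e^{-x})\ge16\lambda^2\epsilon_j^2p$. Therefore

$$\exp\Big(\lambda\sum_j\ell_j-20\lambda^2\sum_{j\text{ paid}}\epsilon_j^2\Big)$$

is a supermartingale starting at $1$. By Markov's inequality and the hypothesis, with probability at least $1-\delta$,

$$\sum_j\ell_j\le20\lambda V+\frac{\ln(2/\delta)}{\lambda}\le12\sqrt V\ln\frac2\delta.$$

This bound on the privacy loss implies $(\epsilon,\delta)$-DP. ∎

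### C. Proof of Theorem 1

With probability at least $1-\delta/2$, we have $|y_t-Q_t(D)|\le\alpha_t/4$ for all $t$. On this event all tolerances are met, and the empirical distribution of $D$ satisfies every recorded constraint.

Let $t$ be paid, and let $\mu\in K_t$ satisfy the constraint recorded by $t$. Then $\|\mu-\mu_t\|_1\ge|Q_t(\mu)-Q_t(\mu_t)|\ge\alpha_t/2$. By Pinsker's inequality, the entropy $H$ is $1$-strongly concave in the $\ell_1$ norm. Since $\mu_t$ maximizes $H$ over the convex set $K_t$,

$$H(\mu)\le H(\mu_t)-\alpha_t^2/8.\tag{2}$$

Take a chain $t_1\prec\dots\prec t_j$ of paid requests. By transitivity, (2) applies to $t_i$ with $\mu=\mu_{t_{i+1}}$ for $i<j$. It applies to $t_j$ with the empirical distribution. Summing gives $\sum_i\alpha_{t_i}^2\le8\ln N$. By Lemma 1, $\sum_{t\text{ paid}}\alpha_t^{-2}\le16W$.

Fix the analysts' coins and list the requests in the order in which they are served. Regard the output of step $t$ as $\bot$ in the free case and $y_t$ in the paid case. These outputs determine the analysts' view. Step $t$ is $\epsilon_t$-DP with $\epsilon_t=8\Lambda/(n\alpha_t)$. Also $\alpha_t^{-2}\le W$, because a single request is $(\ln N)$-shallow. Lemma 2 with $V=1024\Lambda^2W/n^2$ completes the proof. ∎

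### D. Proof of Theorem 2

Both lower bounds use the following setup. Draw distinct, uniformly random records $z_1,\dots,z_n$, called *planted*, and an independent uniform index $I$. Put $z^*=z_I$.

The *in-run* uses $D=(z_1,\dots,z_n)$. The *out-run* uses the neighbor $D'$ in which $z^*$ is replaced by a copy of the cyclically next record. Both runs use the same queries, drawn independently of $R$ and $I$. Given $(I,D')$, the record $z^*$ is uniform over $N'=N-n+1\ge N/2$ elements.

**Lemma 3.** Let $Z$ be a function of the responses and the attack's randomness, with $|Z|\le Z_{\max}$. Suppose that in the out-run $Z=M+\Delta$, where $\mathbb EM=0$, $\mathbb EM^2\le v$ and $\mathbb E|\Delta|\le d$. If the mechanism is $(\epsilon,\delta)$-DP with $\epsilon\le1$, then

$$\mathbb E_{\rm in}Z\le2\epsilon\sqrt v+3d+2\delta Z_{\max}.$$

*Proof.* Condition on the attack's randomness, and integrate the DP inequality over the level sets of $Z^+$ and $Z^-$. This gives

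$$\mathbb E_{\rm in}Z^+\le e^\epsilon\,\mathbb E_{\rm out}Z^++\delta Z_{\max},\qquad \mathbb E_{\rm in}Z^-\ge e^{-\epsilon}\,\mathbb E_{\rm out}Z^--\delta Z_{\max}.$$

Hence $\mathbb E_{\rm in}Z\le\mathbb E_{\rm out}Z+2\epsilon\,\mathbb E_{\rm out}|Z|+2\delta Z_{\max}$. Finally, $\mathbb E_{\rm out}Z\le d$ and $\mathbb E_{\rm out}|Z|\le\sqrt v+d$. ∎

Every tolerance satisfies $\alpha_t\ge1/n$. Otherwise two neighbors whose true answers differ by $2/n$ would have disjoint tolerance intervals, and privacy would give $0.9\le0.1e+\delta$.

**Step 1: the queries.** Put $\kappa=48$ and $h=(\ln N)/(6\kappa^2)$, which is at least $1/50$ for $n\ge n_0$. Let $S$ be an $h$-shallow set attaining $W'=W_h(P)$, with heights $h_t$ as in Appendix A. Requests outside $S$ carry the zero query.

Give each $z\in X$ an independent unit-variance Brownian motion $B_z$ on $[0,h]$. Its drift is $\kappa$ if $z$ is planted and $0$ otherwise. For $t\in S$, put

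$$v_t(z)=\mathrm{sign}\big(B_z(h_t)-B_z(h_t-\alpha_t^2)\big).$$

For planted $z$, this sign has mean $r_t=2\Phi(\kappa\alpha_t)-1$, where $\Phi$ is the standard normal distribution function. By concavity,

$$\min(24\alpha_t,\,0.9)\le r_t\le38.4\,\alpha_t.\tag{3}$$

Call $t$ *coarse* if $\alpha_t\ge1/(5\sqrt n)$, and *fine* otherwise. Draw $\theta_t$ independently and uniformly from $[-1/2,1/2]$ for coarse $t$, and put $\theta_t=0$ for fine $t$. Given all of this, draw the values $Q_t(z)\in\{\pm1\}$ independently with mean $\theta_tv_t(z)$. Define

$$\xi_t(z)=\frac{Q_t(z)-\theta_tv_t(z)}{1-\theta_t^2}.$$

Given the paths and the $\theta_t$, these variables are independent and centered. They have variance at most $4/3$ and absolute value at most $2$.

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Put

$$\sigma_t=\begin{cases}\mathrm{sign}(a_t),&t\text{ coarse},\\[2pt] \mathrm{clip}\Big(\dfrac{a_t-\frac1n\sum_{i\ne I}Q_t(z_i)}{2\alpha_t}\Big),&t\text{ fine},\end{cases}\qquad Z=\sum_{t\in S}\frac{\sigma_t\,\xi_t(z^*)}{\alpha_t}.$$

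Since $\alpha_t\le1/10$, we have $|Z|\le2\sum_{t\in S}\alpha_t^{-1}\le W'$.

**Step 2: the in-run.** We claim that, for every $t\in S$,

$$\mathbb E_{\rm in}[\sigma_t\,\xi_t(z^*)]\ge\frac1{64\,n\alpha_t}.\tag{4}$$

Let $t$ be coarse. By (1), the predecessors of $t$ use only Brownian increments before time $h_t-\alpha_t^2$. So, given $D$, the triple $(\theta_t,v_t,Q_t)$ is independent of $(R,(Q_s)_{s\prec t})$.

Given also $\theta_t=\theta$, the values $Q_t(z)$ are independent. They have mean $p=r_t\theta$ on planted records and are uniform elsewhere. For a planted record with $Q_t(z_i)=q$, Bayes' rule gives $\mathbb E[v_t(z_i)\mid q,\theta]=(r_t+\theta q)/(1+pq)$. Consequently

$$\mathbb E\big[\xi_t(z_i)\mid D,R,\theta,(Q_s)_{s\preceq t}\big]=\frac q{1+pq}=\frac{\partial}{\partial p}\ln\frac{1+pq}2.$$

Let $G(p)=\mathbb E[\sigma_t\mid\theta_t=p/r_t]$. Since $\sigma_t$ is a function of $D$, $R$ and $(Q_s)_{s\preceq t}$, we obtain $\sum_i\mathbb E[\sigma_t\xi_t(z_i)\mid\theta]=G'(p)$. Averaging over $p$ and $I$,

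$$\mathbb E_{\rm in}[\sigma_t\xi_t(z^*)]=\frac{G(r_t/2)-G(-r_t/2)}{n\,r_t}.$$

By Chebyshev's inequality, $|Q_t(D)-p|\le2/\sqrt n$ with probability at least $3/4$. By (3), $r_t/2>\alpha_t+2/\sqrt n$ for $n\ge100$. Thus at $p=\pm r_t/2$, accuracy makes $\sigma_t$ equal to the sign of $p$ with probability at least $0.65$. The numerator is then at least $0.6$, and (3) gives (4).

Now let $t$ be fine, so that $\xi_t=Q_t$ is uniformly random. Put $u=(a_t-Q_t(D))/(2\alpha_t)$ and $q=Q_t(z^*)$. Then $\sigma_t=\mathrm{clip}(u+q/(2n\alpha_t))$. Since clipping is monotone and $n\alpha_t\ge1$,

$$\sigma_tq\ge\mathrm{clip}(u)\,q+\frac{\mathbf 1\{|u|\le1/2\}}{2n\alpha_t}.$$

Averaging over $I$ shows that the first term has mean at least $-\mathbb E|Q_t(D)|\ge-1/\sqrt n\ge-0.2/(n\alpha_t)$. By accuracy, the second has mean at least $0.45/(n\alpha_t)$. This proves (4), so $\mathbb E_{\rm in}Z\ge W'/(64n)$.

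**Step 3: the out-run.** List $S$ in an order that extends $\prec$. Let $\mathcal F_t$ be generated by $I$, $D$, $R$, all paths, all $\theta_s$, and the queries listed before $t$. Put

$$\rho_t(z)=\mathbb E[\sigma_t\xi_t(z)\mid\mathcal F_t],\qquad\Delta=\sum_{t\in S}\frac{\rho_t(z^*)}{\alpha_t}.$$

Then $M=Z-\Delta$ is a sum of martingale differences, and $\mathbb EM^2\le4W'/3$. Since $|\sigma_t|\le1$, Bessel's inequality gives $\sum_z\rho_t(z)^2\le4/3$.

The function $\rho_t(\cdot)$ is determined by $I$, $D'$, $R$, the paths, the $\theta_s$ and the earlier queries. Consider the null experiment in which $B_{z^*}$ has no drift. There, given these arguments, $z^*$ is still uniform over $N'$ elements, so $\rho_t(z^*)^2$ has mean at most $4/(3N')$.

The real experiment has density $\exp(\kappa B_{z^*}(h)-\kappa^2h/2)$ relative to the null experiment. The null second moment of this density is $e^{\kappa^2h}=N^{1/6}$. By the Cauchy–Schwarz inequality,

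$$\mathbb E|\rho_t(z^*)|\le N^{1/12}\sqrt{\frac4{3N'}}\le2n^{-5/4}.$$

Hence $\mathbb E|\Delta|\le n^{-5/4}W'$.

**Step 4: conclusion.** Lemma 3 gives

$$\frac{W'}{64n}\le2\epsilon\sqrt{\frac{4W'}3}+3n^{-5/4}W'+2\delta W'.$$

For $n\ge n_0$ and $\delta\le c/n$, the last two terms sum to at most half of the left side. Thus $\sqrt{W'}\le300\,\epsilon n$. Lemma 1 gives $W(P)\le12\kappa^2W'$. ∎

### E. Proof of Theorem 3

**The preparation is well defined.** The function $\tau\mapsto-\ln\pi(f>\tau)$ is at least $\ln2$ at $0$ and less than $\sqrt b$ at $\alpha/2=J\eta$. Since $2^J\ln2\ge\sqrt b$, it cannot more than double at each of the $J$ steps. So a suitable $\tau$ exists, and $\ln2\le\ell\le\min(\sqrt b,\Gamma)$.

A paid test lowers $\ln|\mathcal C|$ by exactly $\ell$, which is at least $e^{-2\ell}$. A free test lowers it by at least $\pi(f>\tau+\eta)\ge e^{-2\ell}$. In both cases $\mathcal C$ shrinks and stays nonempty. Hence there are at most $N^n$ tests, and on every execution

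$$\sum_{\text{all tests}}e^{-2\ell}\le\Gamma,\qquad\sum_{\text{paid tests}}\ell\le\Gamma.\tag{5}$$

**Accuracy.** A test can remove $D$ from $\mathcal C$ only if its noise has magnitude at least $\eta/2$. Given the past, this has probability $e^{-2\ell-\Lambda}$. The noise of a request exceeds $\alpha/4$ in magnitude with probability $e^{-\Lambda}$. By (5), the probability that any of these events occurs is at most $(\Gamma+k)e^{-\Lambda}\le\delta/2$. Assume that none occurs. Then all tolerances are met.

**Number of paid requests.** For a paid request, the query $f=\mathrm{sign}(y_t-M_t)(Q_t-M_t)$ satisfies $f(D)>\alpha/2$ and $\pi(f\le0)\ge1/2$. Since the preparation has ended, $\pi(f>\alpha/2)\le e^{-\sqrt b}$. The commit step therefore keeps $D$ and lowers $\ln|\mathcal C|$ by at least $\sqrt b$. At most $\Gamma/\sqrt b$ blocks contain a paid request, so at most $\sqrt b\,\Gamma$ requests are paid.

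**Privacy.** Treat every test and every request as a step of Lemma 2, with output $\bot$ when it is free. A request is $8\Lambda/(n\alpha)$-DP, and a test is $8J(2\ell+\Lambda)/(n\alpha)$-DP. Moreover,

$$(2\ell+\Lambda)^2\le8\ell^2+2\Lambda^2\le11\sqrt b\,\Lambda^2\ell.$$

Using (5), the squared privacy parameters of the paid steps sum to at most

$$V=\frac{768\,J^2\Lambda^2\sqrt b\,\Gamma}{(n\alpha)^2}.$$

Each single step also has squared parameter at most $V$, since $\ell\le\Gamma$ and $\Gamma\ge1$. Lemma 2 proves the first claim.

For isolated replicas, use independent noise and apply this analysis to each replica with block size one. The failure probabilities sum to at most $(b\Gamma+k)e^{-\Lambda}\le\delta/2$. The costs sum to at most $768\,b\Lambda^2\Gamma/(n\alpha)^2$, and Lemma 2 applies to the joint interaction. ∎

### F. Proof of Theorem 4

We use the setup of Appendix D. For each replica, we hide almost $n$ parameters in labels whose density is within a constant factor of uniform. Nonlinear queries can recover these parameters from the whole dataset, although no single label identifies a planted record.

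**Step 1: the queries.** Let $L=\min(m,\lfloor c'n/\ln n\rfloor)$ for a small constant $c'$. Put $\gamma=1/400$ and $r=8\alpha/\gamma$, and choose $\alpha_0$ so that $r\le1$. Given $D$, carry out the following independently for each replica.

Draw $\theta$ uniformly from $[-r,r]^L$. Give each $z\in X$ an independent label $(g_z,y_z)\in\{-1,0,1\}^L\times[0,2\pi)$. The label is uniform unless $z$ is planted. In that case its density relative to the uniform law is

$$p_\theta(g,y)=1+\tfrac12\cos(y-\langle g,\theta\rangle).$$

For $j\le L$, the replica's $j$-th query is

$$Q_j(x_1,\dots,x_n)=\max_{\phi\in(\mathbb R/2\pi\mathbb Z)^L}\Big[\frac1n\sum_i\cos\big(y_{x_i}-\langle g_{x_i},\phi\rangle\big)+\gamma\sin\phi_j\Big].$$

It changes by at most $2/n$ between neighbors. All remaining queries are zero.

**Step 2: the query $Q_j$ tracks $\theta_j$.** Put $y_i'=y_{z_i}-\langle g_{z_i},\theta\rangle$ modulo $2\pi$. The pairs $(g_{z_i},y_i')$ are i.i.d., and their law does not depend on $\theta$. Indeed, $g_{z_i}$ is uniform, and $y_i'$ is independent of it with density proportional to $1+\frac12\cos y'$. Substituting $\phi=\theta+u$,

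$$Q_j(D)=\max_{u\in[-\pi,\pi]^L}\big[F(u)+\gamma\sin(\theta_j+u_j)\big],\qquad F(u)=\frac1n\sum_i\cos\big(y_i'-\langle g_{z_i},u\rangle\big).$$

Hence $\mathbb E[Q_j(D)\mid\theta]=\psi(\theta_j)$ for a function $\psi$ of one variable. By the Efron–Stein inequality, the conditional variance is at most $1/n$.

Direct computation gives

$$\mathbb EF(u)=\frac14\prod_{l\le L}\frac{1+2\cos u_l}{3}.$$

This equals $0.25$ at $u=0$, and is below $0.23$ whenever $|u_j|\ge1/2$.

Both $F$ and $\mathbb EF$ are $L$-Lipschitz in the maximum norm. Apply Hoeffding's inequality on a grid of mesh $10^{-3}/L$, which has $e^{O(L\ln 2L)}$ points. For small $c'$, this shows that $\sup_u|F(u)-\mathbb EF(u)|\le0.005$ with probability at least $0.9$. On that event every maximizer has $|u_j|<1/2$, because $0.235+\gamma<0.245-\gamma$.

Take a maximizer $u$ for $\theta_j=-r$, and use it as a candidate for $\theta_j=r$ with the same $F$. This yields

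$$\psi(r)-\psi(-r)\ge2\gamma\sin r\cdot\mathbb E\cos u_j\ge2\gamma\sin r\,(0.9\cdot0.87-0.1)\ge\gamma r=8\alpha.$$

Let $\sigma_j=\mathrm{sign}\big(a_j-\frac12(\psi(r)+\psi(-r))\big)$. Since $4\alpha>\alpha+2/\sqrt n$, accuracy and Chebyshev's inequality give, in the in-run,

$$\mathbb E[\sigma_j\mid\theta]\ge0.3\ \text{ if }\theta_j=r,\qquad \mathbb E[\sigma_j\mid\theta]\le-0.3\ \text{ if }\theta_j=-r.\tag{6}$$

**Step 3: the in-run.** Write $\partial_j=\partial/\partial\theta_j$, and let $\xi_j(z)=\partial_j\ln p_\theta(g_z,y_z)$. The vector $\xi(z)$ equals $g_z$ times a scalar of magnitude at most $1$. For each replica, put $Y=\sum_{j\le L}\sigma_j\xi_j(z^*)$. Let $Z$ be the sum of these $b$ statistics, so that $|Z|\le bL$.

A replica's responses are functions of $D$, $R$ and its own labels, and only the planted labels depend on $\theta$. Therefore $\sum_i\mathbb E[\sigma_j\xi_j(z_i)\mid\theta]=\partial_j\mathbb E[\sigma_j\mid\theta]$. Averaging over $\theta$ and $I$ and using (6),

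$$\mathbb E_{\rm in}Z\ge\frac{0.3\,bL}{rn}.$$

**Step 4: the out-run.** Let $\mathcal F$ be generated by $I$, $D$, $R$ and the parameters $\theta$ of all replicas. Put $\Delta=\mathbb E[Z\mid\mathcal F]$ and $M=Z-\Delta$. Given $\mathcal F$, the $b$ statistics are independent.

Fix one replica, and let $\mathbb E_0$ refer to the null experiment in which its label of $z^*$ is uniform. Changing measure gives

$$\mathbb E[\sigma_j\xi_j(z^*)\mid\mathcal F]=\rho_j(z^*),\qquad\text{where}\quad \rho_j(z)=\mathbb E_0\big[\sigma_j\,\partial_jp_\theta(g_z,y_z)\mid\mathcal F\big].$$

The function $\rho_j(\cdot)$ depends only on $D'$, $R$ and $\theta$. In the null experiment, the variables $\partial_jp_\theta(g_z,y_z)$ for $z\notin D'$ are conditionally independent, centered and bounded by $1/2$. Bessel's inequality gives $\sum_{z\notin D'}\rho_j(z)^2\le1/4$. Averaging over $z^*$ and summing over queries and replicas,

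$$\mathbb E|\Delta|\le\frac{bL}{2\sqrt{N'}}\le bL\,n^{-3/2}.$$

For the second moment, let $\Sigma=\frac1{N'}\sum_{z\notin D'}g_zg_z^{\mathsf T}$. In the null experiment, $\Sigma$ has mean $\frac23\mathrm{Id}$, and each entry has variance at most $1/N'$. Moreover, $z^*$ is uniform outside $D'$ given the labels and the responses. Since $p_\theta\le3/2$,

$$\mathbb EY^2\le\tfrac32\,\mathbb E_0\langle\sigma,g_{z^*}\rangle^2=\tfrac32\,\mathbb E_0[\sigma^{\mathsf T}\Sigma\sigma]\le\tfrac32\Big(\frac{2L}3+\frac{L^2}{\sqrt{N'}}\Big)\le3L.$$

Hence $\mathbb EM^2\le3bL$.

**Step 5: conclusion.** Lemma 3 gives

$$\frac{0.3\,bL}{rn}\le2\epsilon\sqrt{3bL}+3bL\,n^{-3/2}+2\delta\,bL.$$

Since $r\le1$, the last two terms sum to at most half of the left side for $n\ge n_0$ and $\delta\le c/n$. With $r=3200\alpha$, we obtain $\epsilon=\Omega\big(\sqrt{bL}/(\alpha n)\big)$. ∎
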